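# ATTRACTION DOMAINS OF NEWTON'S METHOD BEYOND THE OPTIMAL BALL

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Whenever Newton's method serves as the local process of a continuation scheme, one needs to know which starting points it will accept. Let $F\colon D\subset R^n\to R^n$ be continuously differentiable with

$$\|F'(x)-F'(y)\|\le\gamma\|x-y\|,\quad \forall x,y\in D,\quad \gamma>0,\tag{1.1}$$

and let $x^*$ be a zero of $F$ at which $A=F'(x^*)$ is nonsingular. W. C. Rheinboldt ([8], Theorem 3.1) proved that Newton's method converges to $x^*$ from every point of a ball

$$\bar B(x^*,r)\subset D,\qquad r<\tfrac23(\beta\gamma)^{-1},\qquad \beta=\|A^{-1}\|.\tag{1.2}$$

The same radius was found by Traub and Woźniakowski [12], who showed that it cannot be increased. Later authors obtained larger balls by refining the hypothesis (1.1). We mention the affine invariant form of Ypma [15], the radius Lipschitz condition of Wang [13], the majorant condition of Ferreira [3], and the center Lipschitz constant of Argyros [1]. The worst-case analysis in [9] confirms that the error estimate behind (1.2) is exact as well. Domains that depend on the direction of the initial error are familiar for singular $A$ (see, e.g., [4]), but the results just listed involve only the norm of that error.

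The examples that make (1.2) sharp are one-dimensional, and they leave open what happens in the remaining directions. With $A$ and $\gamma$ fixed, we may ask for two sets: (a) the largest open set which the Newton iteration function of every admissible $F$ maps into itself; (b) the set of all points from which the method converges to $x^*$ for every admissible $F$.

For the Euclidean norm, we show that the set (a) is the unit ball of a certain norm, in which the error is at least squared at each step. The set (b) contains (a) and lies in its dilation by the factor $1.064$. An explicit consequence is that, without any additional hypothesis, the method converges from $x^0\neq x^*$ whenever $\bar B(x^*,\|x^0-x^*\|)\subset D$ and

$$\|x^0-x^*\|<\rho(\mu)(\beta\gamma)^{-1},\qquad \mu=\frac{\|A^{-T}(x^0-x^*)\|}{\beta\|x^0-x^*\|}\le 1.\tag{1.3}$$

Here $\rho(\mu)$ is the positive root of

$$9\rho^4+24\mu\rho^3+16\rho^2=16.\tag{1.4}$$

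As $\mu$ decreases, this root increases from $\rho(1)=2/3$ to

$$\rho_0=\rho(0)=\tfrac23\sqrt{\sqrt{13}-2}\doteq0.8447.$$

Hence (1.3) improves on (1.2) in every direction outside the right singular subspace of the smallest singular value of $A$. For $n\ge2$, no larger function of $\mu$ can replace $\rho$. For large systems in which only a vanishing fraction of the singular values of $A$ is comparable to the smallest one, $\rho_0$ is the sharp constant for convergence from all but a vanishing fraction of a ball.

Section 2 describes the possible outcomes of one Newton step, and Section 3 gives the attraction domains. In Section 4 the same idea is used to enlarge the balls of [1] and [13], the latter in any strictly convex norm. Section 5 contains examples. Our optimality statements concern the Euclidean norm only. The set (b) is found exactly for componentwise Lipschitz conditions on $A^{-1}F$, but under (1.1) it is in general determined only up to the stated factor.

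## 2. Description of a Newton step

From now on $x^*=0$, and the norm is Euclidean unless stated otherwise. Let $C\neq\{0\}$ be a compact convex subset of $R^n$ with $C=-C$, and put

$$\omega=\max_{c\in C}\|c\|,\qquad \sigma(x)=\max_{c\in C}\langle c,x\rangle,\qquad \mu(x)=\frac{\sigma(x)}{\omega\|x\|}\quad(x\ne0).$$

We consider continuously differentiable mappings with $F0=0$, nonsingular $F'(0)=A$, and

$$A^{-1}\big(F'(x)-F'(y)\big)h\in\|x-y\|\,\|h\|\,C,\quad\forall x,y\in D,\ h\in R^n.\tag{2.1}$$

Condition (1.1) is exactly the case

$$C=\gamma A^{-1}\bar B(0,1),\qquad \omega=\beta\gamma,\qquad \sigma(x)=\gamma\|A^{-T}x\|,\tag{2.2}$$

and the affine invariant Lipschitz condition is the case $C=\bar B(0,\omega)$. For a given nonlinear $F$, the smallest admissible $C$ has $\omega$ equal to the affine invariant Lipschitz constant. Thus the results below also cover that refinement of (1.2).

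For fixed $A$ and $C$, let $\mathcal F$ be the class of all such mappings with $D=R^n$. We write $Gx=x-F'(x)^{-1}Fx$ and

$$N(a,b)=\max(\|a+b\|,\|a-b\|)=\big(\|a\|^2+2|\langle a,b\rangle|+\|b\|^2\big)^{1/2}.$$

Note that $N$ increases strictly when a nonzero argument is multiplied by a factor greater than one.

We begin with a scalar estimate. Let $r=\|x\|$, and let $\varphi$ be a real function on $\bar B(0,r)$ with $\varphi(0)=0$, $\nabla\varphi(0)=0$, whose gradient has Lipschitz constant $1$. Then $g=\nabla\varphi(x)$ satisfies $\|g\|\le r$, so that $z=\frac12(x+g)$ lies in the ball. Taylor expansion about $x$ and about $0$ gives

$$\varphi(x)+\langle g,z-x\rangle\le\varphi(z)+\tfrac12\|z-x\|^2\le\tfrac12\|z\|^2+\tfrac12\|z-x\|^2=\tfrac14(r^2+\|g\|^2).$$

Adding $\langle g,y-z\rangle$, we obtain

$$\varphi(x)+\langle g,y-x\rangle\le\langle g,y-\tfrac12x\rangle+\tfrac14(r^2-\|g\|^2),\quad\forall y\in R^n.\tag{2.3}$$

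This is a form of the known two-point inequality for functions with Lipschitz gradient ([14], [6]), which is used in [10] for the worst-case analysis of first-order methods. Let $d=N(y,\frac12x)$, so that $d\ge\frac12r$. From (2.3), applied to $\varphi$ and $-\varphi$, it follows that

$$|\varphi(x)+\langle g,y-x\rangle|\le\|g\|d+\tfrac12(r-\|g\|)r\le rd.\tag{2.4}$$

Our extremal mappings will all have the form

$$Fz=A\big(z+\varphi(z)c\big),\qquad c\in C,\tag{2.5}$$

where $\varphi$ is positively homogeneous of degree two and $\nabla\varphi$ has Lipschitz constant $1$ on $R^n$. These mappings belong to $\mathcal F$. The derivative $F'(z)$ is nonsingular exactly when $1+\langle\nabla\varphi(z),c\rangle\ne0$. In that case Euler's identity $\langle\nabla\varphi(z),z\rangle=2\varphi(z)$ yields

$$Gz=\frac{\varphi(z)}{1+\langle\nabla\varphi(z),c\rangle}\,c,\tag{2.6}$$

and therefore

$$Gz=\lambda c\quad\text{if}\quad\langle\nabla\varphi(z),\tfrac12z-\lambda c\rangle=\lambda.\tag{2.7}$$

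**THEOREM 2.1.** *Let $x\ne0$.*

(i) *If (2.1) holds, $\bar B(0,\|x\|)\subset D$ and $\omega\|x\|<1$, then $F'(x)$ is nonsingular and $Gx=\lambda c$ for some $\lambda>0$, $c\in C$ with*

$$\|x\|\,N\big(c,x/(2\lambda)\big)=1.\tag{2.8}$$

(ii) *If $\omega\|x\|<1$, $\lambda>0$, $c\in C$, $\langle c,x\rangle\le0$, and the left side of (2.8) is at least $1$, then $Gx=\lambda c$ for some $F\in\mathcal F$.*

(iii) *If $\omega\|x\|\ge1$, then $F'(x)$ is singular for some $F\in\mathcal F$.*

*Proof.* (i) Put $\Phi z=A^{-1}Fz-z$. Since $\|\Phi'(x)\|\le\omega\|x\|<1$, the point $y=Gx$ is defined, and

$$-y=\Phi x+\Phi'(x)(y-x).\tag{2.9}$$

For any $l\in R^n$, the function $\langle l,\Phi z\rangle$ vanishes at $0$ together with its gradient, and that gradient has Lipschitz constant $\sigma(l)$. Hence (2.4) gives

$$|\langle l,y\rangle|\le\lambda\sigma(l),\qquad\lambda=\|x\|N(y,\tfrac12x)>0.$$

By the separation theorem $y=\lambda c$ with $c\in C$, and (2.8) follows on dividing the definition of $\lambda$ by $\lambda$.

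(ii) The vector $e=\frac12x-\lambda c$ satisfies $\|x\|\|e\|\ge\lambda$. Let $S$ be a symmetric orthogonal matrix (a reflection or the identity) which maps $x/\|x\|$ to $e/\|e\|$. Then (2.7) holds at $z=x$ for

$$\varphi(z)=\tfrac12\nu\langle Sz,z\rangle,\qquad\nu=\lambda/(\|x\|\|e\|)\le1.$$

(iii) Take $c\in C$ with $\|c\|=\omega$. Use the same form of $\varphi$, with $Sx=-\|x\|c/\omega$ and $\nu=1/(\omega\|x\|)$. Then $\langle\nabla\varphi(x),c\rangle=-1$. ∎

## 3. Estimation of attraction domains

Theorem 2.1 allows us to pass from a given set to the points that are certain to enter it in one step. Such backward recursions are standard for invariant sets in control theory [2]. A control formulation of the worst Newton step for self-concordant functions is given in [5].

For a continuous, even function $w\ge0$ on $C$, define

$$H_w(x)=\|x\|\max_{c\in C}N\big(c,\tfrac12w(c)x\big)\ \ge\ \omega\|x\|.\tag{3.1}$$

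This function is continuous and even, and it increases strictly from $0$ to $\infty$ on each ray from the origin. Hence

$$H_w\big(x/Tw(x)\big)=1\quad(x\ne0),\qquad Tw(0)=0,$$

defines an element $Tw$ of the set $\mathcal P$ of continuous, even functions on $R^n$ that are positively homogeneous of degree one and positive away from $0$. We have $Tw(x)\ge\omega\|x\|$, and $Tw(x)-1$ has the same sign as $H_w(x)-1$.

The operator $T$ preserves order. Moreover, for $t\ge1$,

$$H_{t^2w}(x/t)=\|x\|\max_{c\in C}N\big(c/t,\tfrac12w(c)x\big)\le H_w(x),$$

so that $T(t^2w)\le t\,Tw$. Consequently $T$ is a contraction with constant $\frac12$ on $\mathcal P$ in the complete metric $\max_{\|u\|=1}|\log w(u)-\log\tilde w(u)|$ (cf. [11]). Let $p$ be its unique fixed point, and set

$$p_0(x)=\tfrac32\omega\|x\|,\qquad p_{k+1}=Tp_k.$$

For $\omega\|x\|=\frac23$ we have $H_{p_0}(x)\le\frac23(1+\frac12)=1$, whence $p_1\le p_0$. Thus the $p_k$ decrease to $p$. Since $p_0\le\frac32p$, we obtain

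$$\omega\|x\|\le p(x)\le p_k(x)\le(3/2)^{2^{-k}}p(x),\quad k=0,1,\dots\tag{3.2}$$

For $c\ne0$ in $C$ we also have $1=H_p(c/p(c))\ge\frac32\|c\|^2/p(c)$; that is,

$$p(c)\ge\tfrac32\|c\|^2,\quad\forall c\in C.\tag{3.3}$$

**THEOREM 3.1.** *The function $p$ is a norm. Let $\Omega=\{x\mid p(x)<1\}$. If (2.1) holds, $x^0\in\Omega$ and $\bar B(0,\|x^0\|)\subset D$, then the Newton iterates are well-defined, remain in $\bar B(0,\|x^0\|)$, and converge to $0$ with*

$$p(x^{j+1})\le p(x^j)^2,\quad j=0,1,\dots\tag{3.4}$$

*Moreover, $\Omega$ is the largest open set $U$ such that, for every $F\in\mathcal F$, $G$ is defined on $U$ and maps $U$ into itself.*

*Proof.* Let $x\ne0$, $\bar B(0,\|x\|)\subset D$, $t=p(x)<1$ and $\bar x=x/t$. By (3.2) and Theorem 2.1(i) we have $Gx=\lambda c$ with

$$1=\|x\|N\big(c,x/(2\lambda)\big)=\|\bar x\|N\big(tc,\,t^2\bar x/(2\lambda)\big).$$

If $\lambda p(c)>t^2$, the right side would be strictly less than

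$$\|\bar x\|N\big(c,\tfrac12p(c)\bar x\big)\le H_p(\bar x)=1.$$

Hence $p(Gx)=\lambda p(c)\le t^2$. If $\|x\|\le\|Gx\|=\lambda\|c\|$, then (2.8) and (3.3) would give

$$1\le\|x\|\Big(\|c\|+\frac{\|x\|}{2\lambda}\Big)\le\tfrac32\lambda\|c\|^2\le p(Gx)<1.$$

Therefore $\|Gx\|<\|x\|$, and the statements about the iterates follow by induction. In particular, $\Omega$ has the invariance property.

Now let $U$ be any open set with this property. By Theorem 2.1(iii), $\omega\|x\|<1$ on $U$, so $p$ is bounded on $U$. Suppose that $x\in U$ and $t=p(x)>1$. Let $c$ attain the maximum in $H_p(\bar x)=1$, where $\bar x=x/t$. Then $c\ne0$, and we may assume $\langle c,x\rangle\le0$. With $\lambda=t^2/p(c)$ we find

$$\|x\|N\big(c,x/(2\lambda)\big)=\|\bar x\|N\big(tc,\tfrac12p(c)\bar x\big)\ge1.$$

By Theorem 2.1(ii), $U$ contains the point $\lambda c$, at which $p$ equals $t^2$. Repeating the argument contradicts the boundedness of $p$. Thus $p\le1$ on $U$, and $U\subset\Omega$ because $U$ is open.

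It remains to show that $\Omega$ is convex. Since $p=Tp$ and $C=-C$, the set $\Omega$ is the intersection of the Cassini bodies

$$\big\{x\ \big|\ \|x\|\,\|x+2b\|<m\big\},\qquad b=c/p(c),\quad m=2/p(c),\quad 0\ne c\in C.$$

With $z=x+b$, the defining inequality is equivalent to

$$\|z\|^2+\|b\|^2-\big(m^2+4\langle z,b\rangle^2\big)^{1/2}<0.$$

By (3.3), the Hessian of the square root has norm at most $4\|b\|^2/m=2\|c\|^2/p(c)\le4/3<2$. Hence the left side is convex in $z$, and $p$ is a norm. ∎

The ball $\{p_0<1\}$ is that of [8] in the case (2.2). The next function $p_1$ already provides the criterion (1.3).

**THEOREM 3.2.** *Let $E$ consist of $0$ and all $x\ne0$ with $\omega\|x\|<\rho(\mu(x))$. Then $E\subset\Omega$. In particular, under (1.1) with the Euclidean norm, Newton's method converges to $x^*$ whenever (1.3) holds and $\bar B(x^*,\|x^0-x^*\|)\subset D$.*

*Proof.* With $s=\omega\|x\|$ and $\mu=\mu(x)$ we have

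$$H_{p_0}(x)^2=\|x\|^2\max_{c\in C}\Big(\|c\|^2+\tfrac32\omega\|c\|\,|\langle c,x\rangle|+\tfrac9{16}\omega^2\|c\|^2\|x\|^2\Big)\le s^2+\tfrac32\mu s^3+\tfrac9{16}s^4.$$

By (1.4) the right side is less than $1$ for $s<\rho(\mu)$. Hence $p(x)\le p_1(x)<1$. ∎

We turn to problem (b). Let $\Omega^*$ be the set of points from which Newton's method is well-defined and converges to $0$ for every $F\in\mathcal F$. In the maximality proof above, the mapping was allowed to change from one step to the next. To bound $\Omega^*$ we need a single mapping for which the entire iteration fails.

For this, let $P$ be the metric projection onto a closed convex cone $K$. We recall from [7] that $Pz=a$ if and only if $a\in K$, $\langle z-a,a\rangle=0$ and $\langle z-a,k\rangle\le0$ for all $k\in K$. Also, $Pz$ is the gradient of $\frac12\|Pz\|^2$, and $2P-I$ is nonexpansive. Hence

$$\varphi(z)=\|Pz\|^2-\tfrac12\|z\|^2,\qquad\nabla\varphi(z)=2Pz-z,\tag{3.5}$$

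is admissible in (2.5). Let $q=Tw$ for $w(c)=\frac32\|c\|^2$, so that

$$q(x)<1\iff\|x\|N\big(c,\tfrac34\|c\|^2x\big)<1,\quad\forall c\in C.\tag{3.6}$$

**THEOREM 3.3.** *With $\kappa=\frac13+\big(\frac19+\frac12\rho_0\big)^{1/2}<1.064$ we have*

$$\Omega\subset\Omega^*\subset\{x\mid q(x)<1\}\subset\kappa\Omega.\tag{3.7}$$

*If all extreme points of $C$ have the same norm, then $\Omega^*=\Omega=E$.*

*Proof.* The first inclusion is part of Theorem 3.1. For the second, let $q(x)\ge1$ and $r=\|x\|$. By Theorem 2.1(iii) we may assume $\omega r<1$. Take a vector that violates (3.6), shrink it, and change its sign if necessary. This gives $c\in C$, $c\neq 0$, with

$$\langle c,x\rangle\le0,\qquad r\,\big\|c-\tfrac34\|c\|^2x\big\|=1.$$

Put $\lambda=2/(3\|c\|^2)$, $y=\lambda c$ and $v=c/\|c\|$. Then $r\|\frac12x-y\|=\lambda$. Define

$$g=r\,\frac{\frac12x-y}{\|\frac12x-y\|},\qquad a=\tfrac12(x+g),\qquad b=\tfrac12(x-g).$$

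Since $\|g\|=r$, we have $\langle a,b\rangle=0$. With $\xi=-\langle x,v\rangle\in[0,r]$,

$$-\langle g,v\rangle\ge r\,\frac{\|y\|+\xi/2}{\|y\|+r/2}\ge\xi,$$

and therefore $\langle a,v\rangle\le0\le\langle b,v\rangle$.

Let $K$ be the convex cone generated by $a$ and $-v$. The relations just obtained show that $Px=a$, $Py=0$ and $P(-y)=-y$. Thus the function (3.5) satisfies

$$\nabla\varphi(x)=g,\qquad\nabla\varphi(y)=\nabla\varphi(-y)=-y.$$

For the mapping (2.5), $F'(x)$ is nonsingular because $\omega r<1$, and $F'(\pm y)$ is nonsingular because $1-\langle y,c\rangle=\frac13$. Moreover,

$$\langle g,\tfrac12x-y\rangle=\lambda,\qquad\langle-y,\tfrac32y\rangle=-\lambda,\qquad\langle-y,-\tfrac32y\rangle=\lambda.$$

By (2.7) the Newton sequence is $x,y,-y,y,-y,\dots$, and hence $x\notin\Omega^*$.

For the third inclusion it suffices to prove $p_1\le\kappa q$. Let $q(x)=1$ and $x=ru$ with $\|u\|=1$. For $0\ne c\in C$ put $v=c/\|c\|$ and $\tau=r\|c\|$. Then

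$$\tau N(v,\tfrac34\tau u)\le1.\tag{3.8}$$

This implies $\tau^2+\frac9{16}\tau^4\le1$, that is, $\tau\le\rho_0$. As $c$ is arbitrary, $\omega r\le\rho_0$. The number $\eta=\rho_0/\kappa$ satisfies $\frac23<\eta<1$ and $\kappa=\frac23+\frac12\eta$. The term of $H_{p_0}(x/\kappa)$ belonging to $c$ is at most $Q/\kappa$, where $Q=\tau N(v,\frac34\eta u)$.

If $\tau\le\frac23$, then $Q\le\frac23(1+\frac34\eta)=\kappa$. If $\tau\ge\eta$, then $Q\le1$ by (3.8). For $\frac23<\tau<\eta$ the function $\tau(\eta-\tau)$ is decreasing, and (3.8) with the triangle inequality gives

$$Q\le1+\tfrac34\tau(\eta-\tau)\le1+\tfrac12\big(\eta-\tfrac23\big)=\kappa.$$

Hence $H_{p_0}(x/\kappa)\le1$, which means $p_1(x)\le\kappa$.

Finally, suppose that all extreme points of $C$ have the same norm, which must be $\omega$. For $x\neq0$ the maximum $\sigma(x)$ is attained at one of them. For this $c$, the square of the expression in (3.6) equals $s^2+\frac32\mu(x)s^3+\frac9{16}s^4$, where $s=\omega\|x\|$. Thus $q(x)<1$ implies $x\in E$, and Theorem 3.2 completes the proof. ∎

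## 4. Other Lipschitz conditions

The dependence on direction can be combined with the known refinements of (1.1). We give two results of this kind and make no claim that they are optimal.

Suppose first that, in addition to (2.1),

$$A^{-1}\big(F'(x)-A\big)h\in\theta\|x\|\,\|h\|\,C,\quad\forall x\in D,\ h\in R^n,\qquad0<\theta\le1.\tag{4.1}$$

Then $A^{-1}F'$ has Lipschitz constant $\omega$ and center Lipschitz constant $\theta\omega$. Put $R=2/(1+2\theta)$. By the theorem of Argyros [1], Newton's method converges to $0$ from every point of the open ball of radius $R/\omega$ about $0$, provided that $D$ contains this ball.

**THEOREM 4.1.** *Let (2.1) and (4.1) hold, and let $D$ be a ball about $0$ of radius greater than $R/\omega$. Newton's method converges to $0$ from every $x\in D$, $x\ne0$, for which $s=\omega\|x\|$ and $\mu=\mu(x)$ satisfy*

$$\theta s\big(R^2+\mu sR+\tfrac14s^2\big)^{1/2}+\tfrac12(1-\theta)s^2<R.\tag{4.2}$$

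*Proof.* By (4.2) we have $\theta s<1$, so $F'(x)$ is nonsingular. The middle term of (2.4) is nondecreasing in $\|g\|$, and now $\|g\|\le\theta r$. As in Theorem 2.1(i), it follows that $Gx=\lambda c$ with $c\in C$ and

$$\lambda=\theta\|x\|N(\lambda c,\tfrac12x)+\tfrac12(1-\theta)\|x\|^2.$$

Hence $\Lambda=\omega^2\lambda$ satisfies

$$\Lambda\le\theta s\big(\Lambda^2+\mu s\Lambda+\tfrac14s^2\big)^{1/2}+\tfrac12(1-\theta)s^2.$$

The right side divided by $\Lambda$ is decreasing in $\Lambda$. Thus (4.2) gives $\omega\|Gx\|\le\Lambda<R$, and the cited theorem applies to $Gx$. ∎

For $\mu=1$ the condition (4.2) reduces to $s<R$. For each $\mu<1$ it is strictly weaker.

For the rest of this section the norm is arbitrary, and $C$ is scaled so that $\max_{c\in C}\|c\|=1$. Let $L$ be positive, continuous and nondecreasing, and replace (2.1) by

$$A^{-1}\big(F'(ru)-F'(tu)\big)h\in\Big(\int_t^rL(\tau)\,d\tau\Big)\|h\|\,C\tag{4.3}$$

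for $\|u\|=1$, $0\le t\le r$, $ru\in D$ and $h\in R^n$. This implies the radius Lipschitz condition of Wang [13], which is the case $C=\bar B(0,1)$. Let $R$ now be defined by

$$\int_0^RL(t)(1+t/R)\,dt=1.$$

Wang's theorem states that Newton's method converges to $0$ from every point of the open ball of radius $R$ about $0$, provided that $D$ contains this ball. Under his condition this radius is optimal.

**THEOREM 4.2.** *Let (4.3) hold on a ball $D$ about $0$ of radius greater than $R$. Newton's method converges to $0$ from every $x=ru\in D$, $\|u\|=1$, $r>0$, such that*

$$\int_0^rL(t)\,\Big\|c+\frac{t\|c\|}{R}u\Big\|\,dt<1,\quad\forall c\in C.\tag{4.4}$$

*Condition (4.4) holds for $r<R$. If the norm is strictly convex and $u\notin C$, it holds for all $r$ up to some value greater than $R$.*

*Proof.* Averaging (4.4) over $c$ and $-c$, where $\|c\|=1$, we obtain $\int_0^rL(t)\,dt<1$. Hence $y=Gx$ is defined. With $\Phi$ as in (2.9), the matrix function $J(t)=\Phi'(tu)$ is Lipschitz continuous on $[0,r]$. For almost every $t$ it satisfies $J'(t)h\in L(t)\|h\|C$ for all $h$. Differentiating $\Phi(tu)+J(t)(y-tu)$ and using (2.9), we find

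$$-y=\int_0^rJ'(t)(y-tu)\,dt=\lambda c,\qquad c\in C,\quad\lambda=\int_0^rL(t)\|y-tu\|\,dt>0.$$

The convex function $f(a)=\int_0^rL(t)\|c+atu\|\,dt$ therefore satisfies $f(1/\lambda)=1$, while $f(0)<1$ and $f(\|c\|/R)<1$. It follows that $1/\lambda>\|c\|/R$. Thus $\|y\|<R$, and Wang's theorem applies to $y$.

For $r=R$ the integral in (4.4) is at most $\|c\|\le1$, which gives (4.4) for $r<R$. If the norm is strictly convex, the value $1$ requires $c=u$. The last statement now follows from the compactness of $C$. ∎

In particular, under (1.1) we may take $L=\beta\gamma$ and $C=\beta^{-1}A^{-1}\bar B(0,1)$. For any strictly convex norm, the ball (1.2) is then enlarged in every unit direction $u$ with $\|Au\|>1/\beta$.

## 5. Some examples

We return to the Euclidean norm. Table 1 lists some roots of (1.4), rounded to four digits.

**Table 1**

| $\mu$ | 1 | .75 | .5 | .25 | 0 |
|---|---|---|---|---|---|
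| $\rho(\mu)$ | .6667 | .6971 | .7344 | .7816 | .8447 |

Suppose first that the gradient of the $i$th component of $A^{-1}F$ has Lipschitz constant $\gamma_i\ge0$, where not all $\gamma_i$ vanish. This is (2.1) for the box $C=\prod_i[-\gamma_i,\gamma_i]$, whose vertices all have norm $\omega=(\sum_i\gamma_i^2)^{1/2}$. By Theorem 3.3, Newton's method converges to $0$ from $x$ for all such mappings on $R^n$ if and only if

$$9\omega^4\|x\|^4+24\omega^2\|x\|^2\sum_{i=1}^n\gamma_i|x_i|+16\omega^2\|x\|^2<16.$$

Next we consider the original condition (1.1), that is, the case (2.2), with $n\ge2$. Let $1/\beta=\alpha_1\le\dots\le\alpha_n$ be the singular values of $A$, with orthonormal right singular vectors $v^1,\dots,v^n$. For a unit vector $u=\sum_iu_iv^i$ we have

$$\mu(u)^2=\sum_{i=1}^n(\alpha_1/\alpha_i)^2u_i^2,\qquad|u_1|\le\mu(u)\le|u_1|+\alpha_1/\alpha_2.\tag{5.1}$$

For $s>0$, the point $su/(\beta\gamma)$ belongs to $\Omega^*$ if $s<\rho(\mu(u))$. Taking $c=\beta\gamma v^1$ in (3.6) shows that it does not belong to $\Omega^*$ if $s\ge\rho(|u_1|)$. The gap between these bounds tends to zero, uniformly in $u$, as $\alpha_1/\alpha_2\to0$. This happens, for instance, when a continuation curve approaches a simple turning point.

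It follows also that $\rho$ is the best possible function in (1.3). Indeed, fix $\mu\in(0,1]$, let $A=\operatorname{diag}(1,m,\dots,m)$ with $m>1/\mu$, and choose $u$ with $\mu(u)=\mu$. Then $\rho(|u_1|)\to\rho(\mu)$ as $m\to\infty$.

For large systems, the size of $\mu$ in a typical direction is governed by

$$\delta^2=\frac1n\sum_{i=1}^n(\alpha_1/\alpha_i)^2.$$

**THEOREM 5.1.** *Let $C$ be given by (2.2), $n\ge2$, and $B_s=\bar B(0,s/(\beta\gamma))$.*

(i) *If $0<s<\rho_0$, then the fraction of the volume of $B_s$ lying outside $E$ is at most $\delta^2/\mu_s^2$, where*

$$\mu_s=\frac{16-16s^2-9s^4}{24s^3}>0.$$

(ii) *If $s>\rho_0$, then there is an $F\in\mathcal F$ for which Newton's method converges to $0$ from at most a fraction $\varepsilon_n$ of $B_s$. Here $\varepsilon_n$ depends only on $s$ and $n$, and $\varepsilon_n\to0$ as $n\to\infty$.*

*Proof.* (i) By (1.4), a point of $B_s$ outside $E$ has $\mu(x)\ge\mu_s$. By (5.1), the mean of $\mu^2$ over $B_s$ is $\delta^2$. Markov's inequality gives the bound.

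(ii) Since $\rho_0^2+\frac9{16}\rho_0^4=1$, there is a $\vartheta\in(\pi/4,\pi/2)$ with

$$\sin2\vartheta=\rho_0,\qquad\cos2\vartheta=-\tfrac34\rho_0^2.$$

Write $v=v^1$, and let $K$ be the circular cone with axis $-v$ and half-angle $\vartheta$. Define $F$ by (2.5) and (3.5) with $c=\omega v$. For $\|u\|=1$ and $\tau>0$, formula (2.6) reads

$$G(\tau u/\omega)=\xi v/\omega,\qquad\xi=\frac{\tau^2\varphi(u)}{1+\tau\langle\nabla\varphi(u),v\rangle}.$$

For $u=\pm v$ we get $|\xi|=\tau^2/(2|1-\tau|)$, which is at least $\frac23$ for $\tau\ge\frac23$, $\tau\ne1$. Hence the iteration started at $\tau u/\omega$ either breaks down or stays away from $0$ whenever

$$\tfrac32\tau^2\varphi(u)>|1+\tau\langle\nabla\varphi(u),v\rangle|.\tag{5.2}$$

If $\langle u,v\rangle=0$, then $Pu=\sin\vartheta\,(u\sin\vartheta-v\cos\vartheta)$, so that

$$\varphi(u)=\tfrac38\rho_0^2,\qquad\langle\nabla\varphi(u),v\rangle=-\rho_0.$$

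With $t=\rho_0\tau$, condition (5.2) becomes $\frac9{16}t^2>|1-t|$. The two sides agree at $t=\rho_0^2$. The inequality holds for $\rho_0^2<t\le1$ by monotonicity, and for $t>1$ because $t^2\ge4(t-1)$. Thus (5.2) holds for these $u$ and all $\tau>\rho_0$.

Fix $s'\in(\rho_0,s)$. By rotational symmetry, both sides of (5.2) are continuous functions of $\tau$ and $\langle u,v\rangle$ alone, and these functions do not depend on $n$, $A$ or $\gamma$. Hence there is an $\varepsilon>0$, depending only on $s'$ and $s$, such that (5.2) holds for $s'\le\tau\le s$ and $|\langle u,v\rangle|\le\varepsilon$. Since the mean of $\langle u,v\rangle^2$ over the sphere is $1/n$, the remaining points make up at most the fraction $\varepsilon_n=(s'/s)^n+1/(n\varepsilon^2)$ of $B_s$. ∎

For a sequence of systems with $\delta\to0$, the theorem shows that $\rho_0$ is the exact threshold for guaranteed convergence from all but a vanishing fraction of $B_s$. Since $E\subset B_{\rho_0}$, it also gives

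$$\big(\operatorname{vol}E/\operatorname{vol}B_{2/3}\big)^{1/n}\to\tfrac32\rho_0\doteq1.267.$$

In such cases the guaranteed domain exceeds the ball (1.2) in volume by a factor that grows exponentially with $n$.

This situation arises for discrete elliptic problems. Let $\Delta$ be the positive definite five-point matrix on an $m\times m$ grid, so that $n=m^2$. Suppose that $A$ is symmetric and lies between $k_0\Delta$ and $k_1\Delta$ in the sense of quadratic forms, with $k_0,k_1>0$ independent of $m$. The eigenvalue of $\Delta$ with indices $i,j$ lies between $4(i^2+j^2)/(m+1)^2$ and $\pi^2(i^2+j^2)/(m+1)^2$. By the minimax principle,

$$n\delta^2\le\frac{\pi^4}{4}\Big(\frac{k_1}{k_0}\Big)^2\sum_{i,j\ge1}(i^2+j^2)^{-2}<\infty.$$

Hence, for each $s<\rho_0$, if (1.1) holds on $B_s$, Newton's method converges to $0$ from all but a fraction $O(1/n)$ of that ball.
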